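\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Hs}{\mathcal{H}_s}
\newcommand{\Risk}{\mathcal{R}_n}

\begin{document}

\title{Minimax Rates for Wasserstein Reference Effects over All Benchmarks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately the expected Wasserstein distance from a random distribution to a benchmark can be estimated for all benchmarks at once. The question arises when a reference-distance treatment effect is reported for a benchmark chosen after seeing the data. With $n$ units whose outcomes are distributions on $[0,1]^d$, each fixed benchmark admits a root-$n$ estimator. The simultaneous minimax error, however, is $n^{-1/d+o(1)}$ for every $d\geq2$ and every finite Wasserstein order. For squared $W_2$, the objective that defines barycenters, it is $n^{-2/d+o(1)}$ for $d\geq4$. That objective satisfies a uniform central limit theorem for every law when $d\leq3$, and fails to do so for some law when $d\geq5$. Sharp exponents are also obtained for $K$-point clouds and for H\"older densities. In each case metric entropy gives the true exponent, although in a Hilbert space entropy has no effect on this problem. The lower bounds come from a self-similar construction in which the benchmark stores a Reed--Muller codeword and optimal transport decodes one message symbol.
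\end{abstract}

\section{Introduction}\label{sec:intro}

When the outcome of each unit is a distribution, a treatment can be judged by whether it brings those distributions closer to a benchmark. \citet{souto2026} formalizes this as a \emph{reference effect}, the change in expected Wasserstein distance to the benchmark, and gives root-$n$ inference for benchmarks fixed in advance. In practice the choice is seldom unique. That paper's cash-transfer study considers three benchmarks, and the two in its minimum-wage study give estimates of opposite sign. Its theory does not cover a benchmark selected by inspecting the estimates, and it lists uniform coverage among its limitations.

Estimating the effect as a function of the benchmark, with uniformly small error, would protect every such selection. For univariate outcomes this costs only a constant factor. Units often carry joint distributions, however, such as scores in several subjects or spending on several goods. For these, two familiar arguments suggest different answers. The space of distributions on $[0,1]^d$ has metric entropy of order about $\varepsilon^{-d}$, and chaining then gives only the rate $n^{-1/d}$. Yet average distances converge uniformly at the root-$n$ rate on any bounded subset of a Hilbert space, whatever its entropy. The same holds for sliced Wasserstein distance of order two in every dimension. A large supply of benchmarks therefore does not by itself make the problem hard.

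This paper shows that for the Wasserstein distance the entropy exponent is correct, and that no estimator improves on it. In dimension $d\geq3$, it constructs $N$ distributions such that the distances from a benchmark to all $N$ of them can be raised or left unchanged in any desired pattern. The increments have size $N^{-1/d-o(1)}$, which is the most that entropy permits. The construction turns a transport problem into a switching circuit that decodes an error-correcting code.

The contributions are (1) the minimax exponent for simultaneous estimation of reference effects in every dimension, jointly in the sample size and the resolution of the outcomes, and also under H\"older smoothness, (2) the corresponding exponent for the barycenter objective, together with the dimensions in which a uniform central limit theorem holds, apart from one critical dimension for each target, and (3) a proof that when $d\geq3$ no summary of a distribution preserves its Wasserstein distances with substantially fewer bits than a histogram.

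\paragraph{Related work.}

Causal effects on distribution-valued outcomes are defined through quantile functions by \citet{lin2023} and through functionals of the across-unit law by \citet{souto2026}. Both treat distributions on the line. For outcomes in a general metric space, the theory of Fr\'echet means, Fr\'echet regression, and distance profiles commonly controls empirical processes of distance functions by entropy conditions \citep{petersen2019,ahidar2020,dubey2024}. For $K$-point clouds, \citet{braverman2022} obtain weighted subsamples of size nearly linear in $K$ that preserve all average Wasserstein distances. These results are upper bounds, and no matching lower bounds appear to have been available. Entropy can be avoided for metrics of negative type, which are squared Hilbert distances and so reduce to linear functionals \citep{lyons2013}. It can also be avoided for the barycenter itself under curvature conditions \citep{legouic2023}. The present results concern the whole objective rather than its minimizer.

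The exponents $1/d$ and $2/d$ also occur when $n$ points are sampled from a single distribution \citep{dudley1969,chizat2020}. That is a different probability layer, and its lower bounds do not transfer. If every unit-level outcome is a point mass, then its $W_2$ distance to a benchmark depends only on the benchmark's mean and total variance, and the present problem is parametric. The upper bounds below do use tools from that literature: the entropy of convex potentials, as in \citet{chizat2020}, and the exponent $1+s/p$ for smooth densities that may vanish, as in \citet{nilesweed2022}.

Two earlier ideas underlie the lower bound. \citet{andoni2016,andoni2018} draw graphs in $\mathbb R^3$ with strings of atoms as wires, and deduce embedding and sketching obstructions for Wasserstein spaces of order greater than one. \citet{briet2019} relate slow uniform convergence of averages of smooth functions on the Boolean cube to locally decodable codes. The code used here and its decoding along lines are classical \citep{katz2000,yekhanin2012}, as is the evaluation of a sum by a permutation branching program \citep{barrington1989}. The new step is a recursive layout in which one measure holds the code, the other holds the decoder, and almost no volume or mass is lost on the scale of exponents.

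\section{Targets and Estimator}\label{sec:model}

\subsection{Multivariate outcomes and reference effects}

Independent and identically distributed units contribute $(X_i,A_i,Y_i)$, with covariates $X_i$, a binary treatment $A_i$, and a probability distribution $Y_i$ on $[0,1]^d$. Thus $d$ is the dimension of the within-unit measurement, and the covariates are unrestricted. Assume $Y=Y^A$ and $(Y^0,Y^1)\perp A\mid X$. The propensity $e(x)=\Prob(A=1\mid X=x)$ is known and lies in $[e_0,1-e_0]$ for some $e_0>0$, as in a randomized experiment.

Let $W_p$ be the Wasserstein distance of order $p$ for the Euclidean norm $|\cdot|$. For a benchmark $\nu$, define
\[
 h_\nu(Y)=W_p(Y,\nu)^\alpha,\qquad
 \theta(\nu)=\E\{h_\nu(Y^1)\}-\E\{h_\nu(Y^0)\}.
\]
Two cases are considered throughout. The \emph{distance case} has $\alpha=1$ and any $p\in[1,\infty)$. With $p=2$ it gives the reference effect of \citet{souto2026}. The \emph{squared case} has $\alpha=p=2$, so that $\nu\mapsto\E h_\nu(Y^a)$ is the barycenter objective of arm $a$ \citep{agueh2011}.

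Outcomes and benchmarks range over a common class $\Y$. The class $\Y_K$ consists of the clouds $K^{-1}\sum_{k=1}^K\delta_{y_k}$ with $y_k\in[0,1]^d$, repetitions allowed. For $d=1$ these are equally weighted quantile vectors. The class $\Y_\infty$ consists of all distributions on $[0,1]^d$. For $s>0$, the class $\Hs$ consists of distributions whose densities have H\"older norm of order $s$ at most $M$. Here $M$ is fixed and sufficiently large in terms of $d$ and $s$.

\subsection{Simultaneous risk}

The inverse-propensity estimator
\begin{equation}
 \widehat\theta(\nu)=\frac1n\sum_{i=1}^n
 \left\{\frac{A_i}{e(X_i)}-\frac{1-A_i}{1-e(X_i)}\right\}h_\nu(Y_i)
 \label{eq:ipw}
\end{equation}
is unbiased and has standard deviation $O(n^{-1/2})$ at every $\nu$. The quantity of interest is the minimax simultaneous error
\[
 \Risk(\Y)=\inf_{\widetilde\theta}\ \sup\ \E\sup_{\nu\in\Y}|\widetilde\theta(\nu)-\theta(\nu)|.
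\]
The infimum runs over all estimators, and the outer supremum runs over all data-generating laws as above with $Y^0,Y^1\in\Y$. Constants $c,C>0$ may change from line to line. They may depend on $d,p,e_0,s,M$ and on a slack exponent $\eta$, but never on $n$, $K$, or the integer $N$ introduced below.

\section{Minimax Rates}\label{sec:rates}

\subsection{Results}

\paragraph{Theorem 1 (point clouds and arbitrary distributions).}
Let $J=\min\{n,K\}$ and $\beta=\max\{0,1/2-\alpha/d\}$. For every $\eta>0$, all $n\geq1$, and all $1\leq K\leq\infty$,
\[
 c\,\frac{\max\{1,J^{\beta-\eta}\}}{\sqrt n}
 \ \leq\ \Risk(\Y_K)\ \leq\
 C\,\frac{J^{\beta}\log^3(2J)}{\sqrt n}.
\]
If $d<2\alpha$, the logarithm can be omitted. If $d\geq2\alpha$, then in particular $\Risk(\Y_\infty)=n^{-\alpha/d+o(1)}$.

\medskip
On the line, refining the quantile grid has no statistical cost. In dimension $d\geq3$, the simultaneous error for reference effects exceeds the single-benchmark error by the factor $K^{1/2-1/d+o(1)}$, until $K$ reaches $n$.

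\paragraph{Theorem 2 (smooth densities).}
In the distance case, let $\kappa=d/(1+s/p)$. Then
\[
 \Risk(\Hs)=n^{-1/\max\{\kappa,2\}+o(1)},
\]
and the risk has exact order $n^{-1/2}$ if $\kappa<2$.

\medskip
For $W_2$, smoothness therefore restores the root-$n$ rate when $s>d-2$ and fails to do so when $s<d-2$.

In both theorems the upper bounds are attained by \eqref{eq:ipw}. The lower bounds hold in probability: under some law, any given estimator makes an error of the stated order with probability at least $1/4$. They consequently bound the width of simultaneous confidence bands, and they remain valid when the propensity is unknown. Appendix~\ref{app:stat} gives the proofs.

\subsection{Shattering by Wasserstein distances}

Following the usual scale-sensitive notion \citep{alon1997}, say that $\Y$ \emph{shatters $N$ points with margin $\gamma$} if there are $\mu_1,\ldots,\mu_N\in\Y$, numbers $b_1,\ldots,b_N$, and a benchmark $\nu_S\in\Y$ for each $S\subseteq\{1,\ldots,N\}$, such that
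\[
 h_{\nu_S}(\mu_i)\leq b_i\quad(i\notin S),\qquad
 h_{\nu_S}(\mu_i)\geq b_i+\gamma\quad(i\in S).
\]
For such a system and any $w\in\mathbb R^N$,
\begin{equation}
 \max_S\Big|\sum_{i=1}^N w_i\,h_{\nu_S}(\mu_i)\Big|\geq\frac\gamma2\,\|w\|_1,
 \label{eq:separation}
\end{equation}
because the sums for $S=\{i:w_i>0\}$ and for its complement differ by at least $\gamma\|w\|_1$. Estimating all reference effects is thus at least as hard as estimating a distribution on $N$ points in total variation, up to the factor $\gamma$.

\paragraph{Theorem 3 (shattering at the entropy limit).}
Let $d\geq3$, $\eta>0$, and $N\geq1$.
\begin{enumerate}
\item[(a)] If $CN^{1+\eta}\leq K\leq\infty$, then $\Y_K$ shatters $N$ points with margin $cN^{-\alpha/d-\eta}$. The system can be chosen with $W_p(\mu_i,\nu_S)\leq N^{-1/d}$ for all $i$ and $S$.
\item[(b)] In the distance case, $\Hs$ shatters $N$ points with margin $cN^{-(1+s/p)/d-\eta}$.
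\end{enumerate}

Appendix~\ref{app:construction} proves this theorem. Giving each of the $N$ membership bits its own part of $\nu_S$ would not work, since one bit would then control only mass $1/N$. Instead, $\nu_S$ records an encoding of $S$ in which every bit influences almost all of the mass, on the scale of exponents.

Both $\mu_i$ and $\nu_S$ are perturbations of the uniform measure on a lattice. If either measure moves some mass from the ends of a lattice edge to its midpoint, a bounded flow can cross that edge at no extra transport cost. The edges chosen by $\mu_i$ act as wires and those chosen by $\nu_S$ act as switches. Together they conduct from one side of the cube to the other exactly when $i\notin S$.

A decoder must combine symbols stored far apart, and long wires use up volume. The construction avoids this loss by iterating one fixed code of high rate over many scales. The cost of laying out the wires then enters the bound only as a constant factor.

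\section{Benchmark Search and Compression}\label{sec:applied}

The least favorable laws in Theorem 1 change with $n$. The next result shows that a single law already produces the slow rate, even when treatment has no effect on any unit.

\paragraph{Corollary 4 (uniform limit theorems and spurious effects).}
If $d<2\alpha$, the class $\{h_\nu:\nu\in\Y_\infty\}$ is Donsker for every law, and $\sqrt n(\widehat\theta-\theta)$ converges weakly in the supremum norm to a Gaussian process. If $d>2\alpha$, there is a law $P$, concentrated on finitely supported distributions, for which the class is not Donsker. For this law, with $Y^1=Y^0\sim P$ and $e\equiv1/2$,
\[
 \sup_{\nu\in\Y_\infty}|\widehat\theta(\nu)|=n^{-\alpha/d+o_p(1)}.
\]

With three measurements per individual, a search over benchmarks can therefore find an apparent reference effect of at least $n^{1/6-o(1)}$ standard errors in a randomized experiment under the sharp null.

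The construction also limits how far an outcome can be compressed before the benchmark is known.

\paragraph{Corollary 5 (histograms are nearly optimal summaries).}
Let $d\geq3$ and $1\leq p<\infty$. Suppose each distribution on $[0,1]^d$ is to be summarized by a bit string of fixed length, possibly using randomness shared with the decoder. The decoder is then given a second distribution and must return the $W_p$ distance between the two within $\varepsilon$, with probability at least $2/3$ for every pair. The least possible length is $\varepsilon^{-d+o(1)}$ as $\varepsilon\downarrow0$.

\medskip
Subsampling units is limited in the same way. By \eqref{eq:separation} and Theorem 3(a), any reweighting of at most half of $\mu_1,\ldots,\mu_N$ misstates their average distance to some benchmark by a relative error of at least $cN^{-\eta}$. Hence the size bound of \citet{braverman2022} for relative error $\varepsilon$ cannot be improved to $K^{1-c}\varepsilon^{-C}$, even in $\mathbb R^3$.

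\section{Conclusion}\label{sec:conclusion}

Reference effects can be estimated for all benchmarks at the root-$n$ rate when the unit-level distributions are univariate, and within logarithmic factors of that rate when they are bivariate. From dimension three onward the loss is polynomial for every estimator. Root-$n$ inference then requires a restriction on the benchmarks or on the outcome law, and Theorems 1 and 2 measure what is gained by limiting resolution or assuming smoothness. For the barycenter objective the polynomial loss begins in dimension five.

The bounds determine exponents and leave subpolynomial factors open. In particular, they do not decide the Donsker property in the critical dimension $d=2\alpha$. The hard densities in Theorem 2 vanish on part of the cube, so densities bounded away from zero are not covered by the lower bound. The upper bounds assume a known propensity and exactly observed unit-level distributions. Finally, no lower bound is claimed for estimating a barycenter or median itself, which need not require uniform convergence of its objective.

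\clearpage
\appendix

\section{Construction Details}\label{app:construction}

Throughout this appendix $d\geq3$. Fix integers $v\geq4$ and $t\geq2$, and a prime $q$ with $vt<q\leq2vt$. Let $\F$ be the field with $q$ elements, and put
\[
 I=\{0,\ldots,t-1\}^v\subset\F^v,\qquad
 B=q^{v+2},\qquad
 r=2\lceil B^{1/d}\rceil+1,\qquad
 R=\lfloor q^{v-1}/r\rfloor.
\]
Since $r\leq5B^{1/d}\leq5q^{v-2}\leq q^{v-1}$, one has $R\geq1$ and
\begin{equation}
 \tfrac12q^{v-1}\leq Rr\leq q^{v-1},\qquad B\leq r^d\leq5^dB.
 \label{eq:parameters}
\end{equation}
The integers $v$ and $t$ will be chosen in terms of $\eta$ and then held fixed. Only the depth $k$ of the recursion grows.

\subsection{A wiring diagram that decodes one symbol}

By Lagrange interpolation, every $\omega:I\to\F$ extends uniquely to a polynomial $\bar\omega$ on $\F^v$ of degree less than $t$ in each variable. Its total degree is at most $v(t-1)\leq q-2$. A univariate polynomial of degree at most $q-2$ sums to zero over $\F$. Hence, for every $j\in I$ and every line $\ell\subset\F^v$ through $j$,
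\begin{equation}
 \sum_{u\in\ell\setminus\{j\}}\bar\omega(u)=-\omega(j).
 \label{eq:line}
\end{equation}
There are at least $q^{v-1}$ such lines, and they are disjoint apart from $j$.

Take $B$ \emph{components}, indexed by $(u,\sigma,\tau)\in\F^v\times\F\times\F$. Each has two \emph{terminals}, an entry and an exit. Given $\omega$, call the component $(u,\sigma,\tau)$ \emph{conducting} if $\bar\omega(u)+\sigma-\tau=0$.

For $j\in I$, define \emph{diagram $j$} without reference to $\omega$, as follows. Choose $Rr$ lines through $j$ and divide them into stages $1,\ldots,r$, with $R$ lines in each. For a chosen line $\ell$, list $\ell\setminus\{j\}$ as $u_1,\ldots,u_{q-1}$, and create \emph{junctions} $[\ell,m,\sigma]$ for $0\leq m\leq q-1$ and $\sigma\in\F$. Attach the entry of component $(u_m,\sigma,\tau)$ to $[\ell,m-1,\sigma]$ and its exit to $[\ell,m,\tau]$. Finally, merge some of the junctions into \emph{hubs} $0,\ldots,r$: when $\ell$ is in stage $l$, the junction $[\ell,0,0]$ becomes hub $l-1$ and $[\ell,q-1,0]$ becomes hub $l$. Each hub counts as a single junction. Every terminal is attached at most once, and the remaining components are left unattached.

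\paragraph{Proposition A.1 (decoding).}
If $\omega(j)=0$, diagram $j$ contains $R$ simple paths from hub $0$ to hub $r$ that cross conducting components from entry to exit, with no component used twice. If $\omega(j)\neq0$, the junctions can be given labels in $\{0,\ldots,r\}$, with label $l$ on hub $l$, so that the labels at the two ends of each attached component differ by at most one and agree if the component is conducting.

\paragraph{Proof.}
Consider a line $\ell$ before merging. Between consecutive values of $m$, the conducting components realize the permutation $\sigma\mapsto\sigma+\bar\omega(u_m)$. They therefore form $q$ disjoint strands that cover the junctions of $\ell$. By \eqref{eq:line}, the strand starting at $[\ell,0,\sigma]$ ends at $[\ell,q-1,\sigma-\omega(j)]$.

If $\omega(j)=0$, each line in stage $l$ supplies a strand from hub $l-1$ to hub $l$, and concatenation gives the $R$ paths. Otherwise, for a line in stage $l$, give label $l$ to the strand ending at $[\ell,q-1,0]$ and label $l-1$ to all other strands. The distinguished strand starts at $\sigma=\omega(j)\neq0$, so $[\ell,0,0]$ receives label $l-1$. The labels are thus consistent with the merging. $\square$

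\subsection{Drawing the diagrams on a lattice}

In this subsection and the next, distances are measured in the maximum norm. An \emph{edge} is a closed unit segment joining neighboring points of $\mathbb Z^d$. The entry and exit of an axis-parallel cube are the centers of its faces with smallest and largest first coordinate.

\paragraph{Proposition A.2 (layout).}
There is an even integer $D\geq6r^2$ such that the large cube $[0,Dr]^d$ contains the following objects. For each component there is a closed small cube of side $D$ with integer corners, whose entry and exit represent that component's terminals. For each diagram and each of its junctions there is a connected union of edges, called a \emph{net}. The small cubes do not depend on the diagram, and within each diagram:
\begin{enumerate}
\item[(a)] Each net contains the terminals attached to its junction. The nets of hubs $0$ and $r$ contain, respectively, the entry and exit of the large cube.
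\item[(b)] The small cubes are at distance at least $6r^2$ from one another and from the boundary of the large cube. Distinct nets are at distance at least $6r^2$.
\item[(c)] If a point of a net is at distance $\delta\leq3r$ from a small cube, it is at distance $\delta$ from a terminal of that cube attached to the net's junction.
\end{enumerate}

\paragraph{Proof.}
Work first in $[0,r]^d$. By the definition of $r$, there are at least $B$ unit cubes of the form $\prod_{l=1}^d[2m_l-1,2m_l]$ with integers $1\leq m_l\leq(r-1)/2$. Select $B$ of them. Their complement $U$ in $(0,r)^d$ is open and connected.

Fix a diagram. At each attached terminal, and at the two terminals of the large cube, place a segment of length $1/4$ that is normal to the face and points into $U$. These stubs are pairwise disjoint. Assign each to its junction.

Now process the junctions one at a time. Delete from $U$ all segments so far assigned to other junctions, including their stubs. Because $d\geq3$, deleting finitely many closed segments leaves an open connected set. It contains the free ends of the current junction's stubs. Join these ends within that set by axis-parallel polygonal paths with rational vertices, and assign the paths to the current junction.

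The resulting nets are compact, connected, and pairwise disjoint. Apart from its own stubs, each small cube is at positive distance from every segment drawn. There are finitely many diagrams. Dilation by a sufficiently large even multiple $D$ of all denominators therefore gives (a)--(c). $\square$

\medskip
No bound on $D$ is needed, since it affects only the constants.

\subsection{The recursive circuit}

By \eqref{eq:parameters}, $R\leq r^{d-1}$. Choose a set $Q_1$ of $R$ points of $\{0,\ldots,r-1\}^d$ whose coordinate sums are divisible by $r$. Put $Q_0=\{0\}$ and $Q_k=r^{k-1}Q_1+Q_{k-1}$. Then $Q_k\subseteq\{0,\ldots,r^k-1\}^d$ has $R^k$ points. Reading digits in base $r$ shows that any $d-1$ coordinates of a point of $Q_k$ determine that point.

Write $\Omega_k=[0,Dr^k]^d$. Its \emph{source pad} and \emph{sink pad} are the translates of $Q_k$ by its entry and by its exit. An \emph{address} is an element $i\in I^k$, and a \emph{message} is a function $\omega:I^k\to\F$. A \emph{flow} assigns to each edge $g$ and each endpoint $z$ of $g$ the amount $f_g(z)$ leaving $z$ along $g$, with opposite values at the two endpoints.

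\paragraph{Proposition A.3 (circuits of every depth).}
For each $k\geq0$ there are finite edge sets $E_i$ (wires), indexed by addresses, and $F_\omega$ (switches), indexed by messages, with the following properties for all $i$ and $\omega$. Let $G\subset\mathbb R^d$ be the union of the edges in $E_i\cup F_\omega$.
\begin{enumerate}
\item[(i)] $G$ contains both pads and lies within distance $r^k$ of $\Omega_k$. Each switch lies inside $\Omega_k$, at distance at least $r^{k+1}+2$ from its boundary.
\item[(ii)] A wire and a switch are either consecutive edges on one line or have midpoints at distance at least $2$. If $k\geq1$, then $|F_\omega|$ does not depend on $\omega$.
\item[(iii)] If $\omega(i)=0$, there is a flow on $E_i\cup F_\omega$ with $|f_g|\leq1+kR$ whose net outflow is $1$ at each point of the source pad, $-1$ at each point of the sink pad, and $0$ elsewhere.
\item[(iv)] If $\omega(i)\neq0$, there is a $1$-Lipschitz function $\psi:G\to[0,r^k]$ that is constant on each edge. It equals $0$ within distance $5r^{k+1}$ of the entry and $r^k$ within distance $5r^{k+1}$ of the exit.
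\end{enumerate}

\paragraph{Proof.}
At depth zero there is one address, and a message is an element of $\F$. Consider the $D$ edges on the segment from the entry of $\Omega_0$ to its exit. The edge with first coordinate in $[D/2,D/2+1]$ is a switch if $\omega=0$ and is absent otherwise. The other edges are wires. When the switch is present, send one unit along the segment. When it is absent, let $\psi=0$ before the gap and $\psi=1$ after it. The distance requirements follow from $D\geq6r^2$ and $r\geq3$.

For $k\geq1$, dilate the layout by $r^{k-1}$. The large cube becomes $\Omega_k$, and each small cube becomes a translate of $\Omega_{k-1}$. Place a copy of the depth-$(k-1)$ circuit in each small cube. A \emph{thick net} consists of all edges contained in the closed $r^k$-neighborhood of a dilated net.

For an address $(j,i')\in I\times I^{k-1}$, the wires are the edges of the thick nets of diagram $j$, together with the wires for address $i'$ in every copy. For a message $\omega$, let $\bar\omega(\cdot,i')$ be the polynomial extension of $\omega(\cdot,i')$. The switches are those obtained by giving copy $(u,\sigma,\tau)$ the message
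\[
 i'\longmapsto\bar\omega(u,i')+\sigma-\tau.
\]
The wires depend only on the address, and the switches depend only on the message. Now fix both. A copy's message vanishes at $i'$ exactly when its component is conducting for $\omega(\cdot,i')$.

\emph{Properties (i) and (ii).} The pads lie in the thick nets of hubs $0$ and $r$. The rest of (i) follows from Proposition A.2(b) and induction. By Proposition A.2(c), the dilated nets do not enter the interiors of the small cubes. The switches lie at depth at least $r^k+2$ inside those cubes, so they are at distance at least $2$ from the thick nets. They are also that far from all other copies, and induction handles the wires of their own copy. At depth one there is one switch for each pair $(u,\sigma)$. Each further level multiplies this count by $B$.

\emph{Property (iii).} Suppose $\omega(j,i')=0$, and take the $R$ paths from Proposition A.1. Assign a different $\xi\in Q_1$ to each. In the undilated layout, follow each path with one unit of flow. Start at the large entry plus $\xi$, travel to the entry of the first component, resume at its exit, and continue until reaching the large exit plus $\xi$. Use one simple lattice path for each junction visited. It runs inside that junction's net, enlarged for hubs $0$ and $r$ by the box $[0,r-1]^d$ translated to the large terminal. These enlarged nets are disjoint by Proposition A.2(b), so the total flow on any edge is at most $R$.

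Dilate this flow by $r^{k-1}$ and sum its translates by all points of $Q_{k-1}$. The result is supported on the thick nets. The translates use disjoint sets of edges. Indeed, the $d-1$ fixed coordinates of an edge, reduced modulo $r^{k-1}$, equal the corresponding coordinates of the translation vector and hence determine it.

The summed flow removes one unit from each point of the source pad of $\Omega_k$ and delivers one unit to each point of its sink pad. For each copy on the $R$ paths, it also delivers one unit to each point of that copy's source pad and removes one unit from each point of its sink pad. These copies are conducting. Adding their inductively given flows therefore cancels all intermediate sources and sinks. Since the copies are disjoint, each edge carries at most $R+1+(k-1)R$.

\emph{Property (iv).} Suppose $\omega(j,i')\neq0$, and take the labels from Proposition A.1. On a thick net with label $m$, put $\psi=mr^{k-1}$. On a copy whose entry and exit have the same label $m$, put $\psi=mr^{k-1}$. On an unattached copy, put $\psi=0$. If a copy has entry label $m$ and exit label $m'\neq m$, it is not conducting, and induction gives it a function $\psi'$ as in (iv). On that copy put
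\[
 \psi=mr^{k-1}+(m'-m)\psi'.
\]
Since $|m'-m|=1$, on every thick net and every copy $\psi$ is $1$-Lipschitz, is constant on edges, and takes values in $[0,r^k]$.

It suffices to show that points $x,y$ in different pieces receive the same value whenever their distance is less than $r^k$. This makes $\psi$ both well defined and $1$-Lipschitz. By Proposition A.2(b), two copies or two thick nets are at distance at least $6r^{k+1}-2r^k>r^k$. So we may assume that $x$ is in a copy and $y$ is in a thick net. Choose $y_0$ in the dilated net within $r^k$ of $y$. By (i), $x$ is within $r^{k-1}$ of its small cube, so $y_0$ is within $3r^k$ of that cube. By Proposition A.2(c), $y_0$ is within $3r^k$ of a terminal of the cube attached to this net's junction. Thus $x$ is within $5r^k$ of that terminal. By (iv) at depth $k-1$, or because $\psi$ is constant on the copy, $\psi(x)$ equals $r^{k-1}$ times the label of the junction. This is $\psi(y)$.

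Finally, every piece other than the thick net of hub $0$ is at distance at least $6r^{k+1}-r^k>5r^{k+1}$ from the entry of $\Omega_k$. Hence $\psi=0$ in the required neighborhood. The same argument with hub $r$ applies at the exit. $\square$

\subsection{From circuits to transport costs}

Fix $k\geq1$ and put $T=1+kR$. Let $\lambda$ place mass $4dT$ at each lattice point of the box $[-r^k,(D+1)r^k]^d$. For an edge $g$ with endpoints $g^-,g^+$ and midpoint $g^\circ$, write $\Delta_g=2\delta_{g^\circ}-\delta_{g^-}-\delta_{g^+}$. Define
\[
 \widetilde\mu_i=\lambda+T\sum_{g\in E_i}\Delta_g+\sum_{z\in\text{source pad}}\delta_z,
 \qquad
 \widetilde\nu_\omega=\lambda+T\sum_{g\in F_\omega}\Delta_g+\sum_{z\in\text{sink pad}}\delta_z.
\]
A lattice point meets at most $2d$ edges, so both measures have nonnegative integer weights. They have the same total mass $K_0\leq Ckr^{dk}$. Let $\mathcal T(i,\omega)$ be the least cost of transporting $\widetilde\mu_i$ to $\widetilde\nu_\omega$ at the price $|x-y|^p$. Put
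\[
 a_i=2^{1-p}\,T\,(|E_i|+|F_\omega|),
\]
which does not depend on $\omega$ by Proposition A.3(ii).

\paragraph{Proposition A.4 (transport reads the message).}
If $\omega(i)=0$, then $\mathcal T(i,\omega)=a_i$, and this cost is attained without moving any mass farther than $1/2$. If $\omega(i)\neq0$, then $\mathcal T(i,\omega)\geq a_i+\frac12(Rr)^k$. Both statements remain true if the same mass is added to both measures at one lattice point.

\paragraph{Proof.}
For the lower bounds, let $\psi=0$ if $\omega(i)=0$. Otherwise take $\psi$ from Proposition A.3(iv) and extend it to a $1$-Lipschitz function on $\mathbb R^d$. It is then $1$-Lipschitz for the Euclidean norm as well. Put $\chi(x)=2^{-p}\mathbf 1\{x\notin\mathbb Z^d\}$. For every atom $x$ of $\widetilde\mu_i$ and every atom $y$ of $\widetilde\nu_\omega$,
\begin{equation}
 \tfrac12\{\psi(y)-\psi(x)\}+\chi(x)+\chi(y)\leq|x-y|^p.
 \label{eq:dual}
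\end{equation}
To verify this, write $\rho=|x-y|$ and consider three cases.
\begin{itemize}
\item Both points are lattice points. Then $\rho=0$ or $\rho\geq1$, and the left side is at most $\rho/2$.
\item Exactly one is a midpoint. If the other is an endpoint of its edge, then $\psi(x)=\psi(y)$ and equality holds. Otherwise $\rho\geq1$, and the left side is at most $\rho/2+1/2\leq\rho^p$.
\item Both are midpoints. If the edges are consecutive on a line, then $\psi(x)=\psi(y)$, $\rho=1$, and $2^{1-p}\leq1$. Otherwise $\rho\geq2$ by Proposition A.3(ii), and the left side is at most $\rho/2+1\leq\rho^p$.
\end{itemize}
Integrate \eqref{eq:dual} against any transport plan. The terms in $\chi$ contribute $a_i$. Since $\int\psi\,d\Delta_g=0$ for every wire and switch, only the pads contribute to the terms in $\psi$. Their contribution is $0$ if $\omega(i)=0$ and $\frac12R^kr^k$ otherwise.

For the upper bound, let $\omega(i)=0$ and take the flow from Proposition A.3(iii). For each wire $g$ and each endpoint $z$, move mass $T-f_g(z)$ from $g^\circ$ to $z$. For each switch $g$ and each endpoint $z$, move mass $T+f_g(z)$ from $z$ to $g^\circ$. These amounts are nonnegative and account for exactly the mass $2T$ at each midpoint.

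At a lattice point $z$ of the box, let $m(z)$ be $4dT$ minus $T$ times the number of wires and switches meeting $z$. Then $m(z)\geq2dT$. The unused supply and the unmet demand at $z$ are, respectively,
\[
 m(z)+\mathbf 1_{\text{source}}(z)-\sum_{g\in F_\omega,\,g\ni z}f_g(z),
 \qquad
 m(z)+\mathbf 1_{\text{sink}}(z)+\sum_{g\in E_i,\,g\ni z}f_g(z).
\]
They are nonnegative, and they are equal by the net-outflow condition. Leave this mass in place. The resulting plan moves mass $2T(|E_i|+|F_\omega|)$ by exactly $1/2$, so its cost is $a_i$.

Additional common mass at a lattice point can stay in place, and it does not change the integral of the left side of \eqref{eq:dual}. $\square$

\subsection{Choice of parameters and smoothing}

\paragraph{Proof of Theorem 3(a).}
Put $N_0=|I|=t^v$. For fixed $v$, \eqref{eq:parameters} shows that as $t\to\infty$,
\[
 \frac{\log(r^d)}{\log N_0}\to1+\frac2v,\qquad
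 \frac{\log(Rr)}{\log N_0}\to1-\frac1v.
\]
Choose first $v$ and then $t$ large enough that
\[
 r^d\leq N_0^{1+\eta/2},\qquad
 Rr\cdot r^{-d-\alpha}\geq N_0^{-\alpha/d-\eta/2}.
\]
Let $k\geq1$ be minimal with $N_0^k\geq N$. Then $N_0^k\leq N_0N$ and $k\leq CN^{\eta/2}$, so $K_0\leq CN^{1+\eta}$. Identify $\{1,\ldots,N\}$ with $N$ of the addresses, and represent $S$ by the message $\omega=\mathbf 1_S$.

Let $K\geq K_0$ be finite; for $K=\infty$, use $K_0$. Multiply $\widetilde\mu_i$ and $\widetilde\nu_\omega$ by $\lfloor K/K_0\rfloor$, add mass at the origin to bring each total to $K$, and divide by $K$. Then translate and shrink the box, whose side is $L=(D+2)r^k$, onto $[0,1]^d$. This defines $\mu_i,\nu_S\in\Y_K$. Because $\lfloor K/K_0\rfloor/K\geq1/(2K_0)$, Proposition A.4 gives
\[
 W_p^p(\mu_i,\nu_S)-W_p^p(\mu_i,\nu_\emptyset)\
 \begin{cases}
 =0,&i\notin S,\\[2pt]
 \geq L^{-p}(Rr)^k/(4K_0),&i\in S.
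 \end{cases}
\]
It also gives $W_p(\mu_i,\nu_\emptyset)\leq1/(2L)$. Changing the set of switches moves no mass farther than $1/(2L)$, so $W_p(\nu_\emptyset,\nu_S)\leq1/(2L)$. Hence every $W_p(\mu_i,\nu_S)$ is at most $1/L$. Moreover $L^d\geq B^k\geq N$.

In the distance case, apply $x-y\geq L^{p-1}(x^p-y^p)/p$, valid for $0\leq y\leq x\leq1/L$. In both cases, with $b_i=h_{\nu_\emptyset}(\mu_i)$, the margin is at least
\[
 c\,L^{-\alpha}\frac{(Rr)^k}{K_0}
 \geq\frac ck\,(Rr\cdot r^{-d-\alpha})^k
 \geq cN^{-\alpha/d-\eta}.\qquad\square
\]

\paragraph{Proof of Theorem 3(b).}
Use the preceding system with $K=K_0$ and margin $\gamma=cN^{-1/d-\eta}$. All its atoms lie on a lattice of spacing $1/(2L)$ and have mass at most $2L^{-d}\leq2/N$. Also $\gamma\leq1/L$, since all distances $W_p(\mu_i,\nu_S)$ are at most $1/L$.

Convolve every measure with a fixed smooth compactly supported probability density, rescaled to have support in the ball of radius $\gamma/8$. Each distance changes by at most $\gamma/4$, so a margin of $\gamma/2$ remains. The resulting bumps have disjoint supports. The densities therefore have H\"older norm of order $s$ at most
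\[
 CN^{-1}\gamma^{-d-s}\leq CN^{s/d+(d+s)\eta}.
\]
Apply the map $x\mapsto\{x+(1,\ldots,1)\}/12$, which sends their supports into $[0,1/4]^d$ and changes only constants.

Fix a distribution $\zeta$ with a smooth density supported in $[3/4,1]^d$, and assume that $M$ exceeds its H\"older norm by at least one. Replace each measure $\mu$ of the system by $w\mu+(1-w)\zeta$, where $w=cN^{-s/d-(d+s)\eta}$. For small $c$, these mixtures lie in $\Hs$.

The distance between the two corner cubes exceeds their diameters. A plan between two such mixtures exchanges equal masses in the two directions between the cubes, and rematching those masses within the cubes does not increase its cost. Hence mixing multiplies each $W_p$ distance by exactly $w^{1/p}$. The final margin is at least
\[
 cw^{1/p}\gamma\geq cN^{-(1+s/p)/d-(1+d+s)\eta}.
\]
Since $\eta>0$ was arbitrary, the claim follows. $\square$

\section{Asymptotic Theory}\label{app:stat}

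\subsection{Entropy and the upper bounds}

Let $\mathcal G$ be a class of measurable functions bounded by $b$, with logarithmic covering numbers $H(\varepsilon)$ in the supremum norm. Symmetrization and Dudley's chaining bound, in the truncated form given by \citet{vonluxburg2004}, yield for the empirical measure $P_n$ of $n$ independent draws from any law $P$
\begin{equation}
 \E\sup_{g\in\mathcal G}|P_ng-Pg|
 \leq C\inf_{0\leq\delta\leq b}\left\{\delta+\frac1{\sqrt n}\int_\delta^b\sqrt{1+H(\varepsilon)}\,d\varepsilon\right\}.
 \label{eq:chaining}
\end{equation}
Write $H_\Y$ for the entropy of $\{h_\nu:\nu\in\Y\}$ in the supremum norm over $\Y_\infty$.

\paragraph{Proposition B.1 (entropy of reference summaries).}
For $0<\varepsilon\leq1$, one has $H_{\Y_K}(\varepsilon)\leq CK\log(2/\varepsilon)$. One also has $H_\Y(\varepsilon)\leq C\varepsilon^{-\kappa}\log^3(2/\varepsilon)$ with
\[
 \kappa=\begin{cases}
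 d,&\Y=\Y_\infty,\ \alpha=1,\\
 d/(1+s/p),&\Y=\Hs,\ \alpha=1,\\
 d/2,&\Y=\Y_\infty,\ \alpha=2,\ d\geq4,\\
 4d/(d+4)<2,&\Y=\Y_\infty,\ \alpha=2,\ d\leq3.
 \end{cases}
\]

\paragraph{Proof.}
In both cases $\|h_\nu-h_{\nu'}\|_\infty\leq CW_p(\nu,\nu')$. Rounding $K$ points to a grid gives the first bound.

Next partition the cube into cells of side $\delta$. If two distributions have cell masses agreeing within $\delta^{p+d}$, then all but mass $\delta^p$ can be matched within cells, and $W_p\leq C\delta$. Recording the cell masses to this precision takes $C\delta^{-d}\log(2/\delta)$ bits. This gives $\kappa=d$.

The H\"older ball can be divided into $\exp(C\delta^{-d})$ sets of diameter at most $\delta^s$ in the supremum norm \citep[Theorem 2.7.1]{vdvw1996}. Subdivide them by recording cell masses to precision $\delta^{p+s+d}$. For two densities in the same part, leave their minimum in place. The remaining mass is at most $\delta^s$, and all but $\delta^{p+s}$ of it can be matched within cells. Thus $W_p^p\leq C\delta^{p+s}$, which gives $\kappa=d/(1+s/p)$.

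For the squared case, let $\Phi$ consist of the convex $\sqrt d$-Lipschitz functions on $[0,1]^d$ that vanish at the origin, and put $\|\sigma\|_\Phi=\sup_{\phi\in\Phi}|\int\phi\,d\sigma|$. Kantorovich duality gives
\[
 W_2^2(\mu,\nu)=\int|x|^2d\mu+\int|y|^2d\nu
 -2\inf_{\phi\in\Phi}\left\{\int\phi\,d\nu+\int\phi^*d\mu\right\},
\]
where $\phi^*(x)=\sup_{y\in[0,1]^d}\{\langle x,y\rangle-\phi(y)\}$. Since $|y|^2/2$ belongs to $\Phi$, it follows that $\|h_\nu-h_{\nu'}\|_\infty\leq4\|\nu-\nu'\|_\Phi$. The supremum-norm entropy of $\Phi$ is at most $C\varepsilon^{-d/2}$ \citep{bronshtein1976}.

Fix an integer $m\geq1$. Divide the cube into $\lceil m^{1/d}\rceil^d$ equal cubic cells, and let $\pi$ send each point to the center of its cell. The functions $\phi-\phi\circ\pi$ are bounded by $Cm^{-1/d}$ and also have entropy at most $C\varepsilon^{-d/2}$. Applying \eqref{eq:chaining} to $m$ draws from $\nu$ shows that some points $z_1,\ldots,z_m$ satisfy
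\[
 \Big\|\nu-\pi_\#\nu-\frac1m\sum_{l=1}^m(\delta_{z_l}-\delta_{\pi(z_l)})\Big\|_\Phi\leq C\rho_m,
 \qquad
 \rho_m=\begin{cases}
 m^{-1/4-1/d},&d\leq3,\\
 m^{-1/2}\log(2m),&d=4,\\
 m^{-2/d},&d\geq5.
 \end{cases}
\]
The signed measure approximating $\nu$ is a sum of at most $Cm$ atoms with weights in $[-1,1]$. Rounding their locations and weights to precision $m^{-3}$ adds an error of at most $Cm^{-2}\leq C\rho_m$. It leaves at most $\exp\{Cm\log(2m)\}$ possibilities. Taking the least $m$ with $C\rho_m\leq\varepsilon$ gives the last two exponents. $\square$

\paragraph{Proof of the upper bounds in Theorems 1 and 2.}
The weights in \eqref{eq:ipw} are bounded by $1/e_0$, so \eqref{eq:chaining} and Proposition B.1 apply to $\widehat\theta-\theta$ after a change of constants. If $\kappa<2$, the integral converges with $\delta=0$, and the risk is at most $C/\sqrt n$. This covers $d<2\alpha$ in Theorem 1.

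Suppose $\kappa\geq2$. Put $\varepsilon_0=J^{-1/\kappa}$, with $J=n$ in Theorem 2. The integral over $\varepsilon\geq\varepsilon_0$ is at most $CJ^{1/2-1/\kappa}\log^{5/2}(2J)$. If $J=n$, take $\delta=\varepsilon_0$. If $J=K<n$, take $\delta=0$ and use
\[
 \int_0^{\varepsilon_0}\sqrt{K\log(2/\varepsilon)}\,d\varepsilon
 \leq CK^{1/2-1/\kappa}\log^{1/2}(2K).
\]
In either case the risk is at most $CJ^{1/2-1/\kappa}\log^3(2J)/\sqrt n$. In Theorem 1, $\kappa=d/\alpha$, so $1/2-1/\kappa=\beta$. $\square$

\subsection{From shattering to minimax lower bounds}

\paragraph{Proposition B.2 (lower bound for every estimator).}
Suppose $\Y$ shatters $N$ points with margin $\gamma$, where $N$ is even and $64\leq N\leq n$. For every estimator $\widetilde\theta$, there is a law under which
\[
 \Prob\left\{\max_S|\widetilde\theta(\nu_S)-\theta(\nu_S)|\geq\frac{\gamma}{160}\sqrt{\frac Nn}\right\}\geq\frac12.
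\]

\paragraph{Proof.}
Let $X$ and $Y^0$ be deterministic, and put $\delta=\frac1{10}\sqrt{N/n}$. For $\xi\in\{-1,1\}^{N/2}$, let $Y^1$ equal $\mu_{2l-1}$ with probability $(1+\delta\xi_l)/N$ and $\mu_{2l}$ with probability $(1-\delta\xi_l)/N$.

The Varshamov--Gilbert bound gives at least $2^{N/16}$ sign vectors at pairwise Hamming distance at least $N/16$ \citep[Lemma 2.9]{tsybakov2009}. Their probability vectors are at $\ell_1$ distance at least $\delta/4$. By \eqref{eq:separation}, any two of their effect functions differ by at least $\gamma\delta/8$ at some $\nu_S$. An estimate with error less than $\gamma\delta/16$ therefore identifies $\xi$.

Each probability vector has chi-squared divergence $\delta^2$ from the uniform vector. The law of the sample thus has Kullback--Leibler divergence at most $n\delta^2$ from a common law. By Fano's inequality, some $\xi$ is misidentified with probability at least
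\[
 1-\frac{N/100+\log2}{(N/16)\log2}\geq\frac12.\qquad\square
\]

\paragraph{Proof of the lower bounds in Theorems 1 and 2.}
First fix distinct $\mu,\mu'\in\Y$, taking two point masses in the case of $\Y_K$. Let $X$ be deterministic and $Y^0=\mu$. Let $Y^1=\mu'$ with probability $\pi$ and $Y^1=\mu$ otherwise, so that $\theta(\mu)=\pi h_\mu(\mu')$. The sample law for $\pi=1/2+1/(4\sqrt n)$ has Kullback--Leibler divergence at most $1/4$ from that for $\pi=1/2$. By Pinsker's inequality their total variation distance is less than $1/2$. Every estimator therefore errs by at least $c/\sqrt n$, with probability at least $1/4$, under one of the two laws. This settles $d\leq2\alpha$ in Theorem 1 and $\kappa\leq2$ in Theorem 2.

In the remaining cases $d\geq3$. For Theorem 1, apply Theorem 3(a) with a small exponent $\eta'<\beta$ and with $C\geq1$. Let $N$ be the largest even integer with $CN^{1+\eta'}\leq J$. If $N<64$, then $J$ is bounded and the preceding argument suffices. Otherwise Proposition B.2 gives the lower bound
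\[
 c\,\frac{N^{\beta-\eta'}}{\sqrt n}\geq c\,\frac{J^{(\beta-\eta')/(1+\eta')}}{\sqrt n}.
\]
The exponent is at least $\beta-\eta$ when $\eta'$ is small enough. For Theorem 2, combine Proposition B.2 with Theorem 3(b), taking $N=2\lfloor n/2\rfloor$. $\square$

\subsection{A single hard law and the compression bound}

\paragraph{Proof of Corollary 4.}
If $d<2\alpha$, Proposition B.1 gives a finite bracketing entropy integral for $\{h_\nu\}$ and for the weighted class in \eqref{eq:ipw}. Both classes are therefore Donsker \citep[Theorem 2.5.6]{vdvw1996}.

Let $d>2\alpha$. Letting $\eta$ decrease slowly in Theorem 3(a), choose for each $m\geq1$ finitely supported distributions $\mu_{m,1},\ldots,\mu_{m,2^m}$ that are shattered with margin $\gamma_m\geq2^{-m\{\alpha/d+o(1)\}}$. Define $P$ by drawing $m$ with probability $\pi_m=1/\{m(m+1)\}$, drawing $j$ uniformly from $\{1,\ldots,2^m\}$, and returning $\mu_{m,j}$. Call $(m,j)$ the type of the unit.

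Under the stated null, $\widehat\theta(\nu)=(2/n)\sum_i\xi_ih_\nu(Y_i)$, where $\xi_i=2A_i-1$ are independent symmetric signs. Choose $m$ with $2n\leq2^m<4n$. Let $w_j$ be $2/n$ times the sum of the signs of the units of type $(m,j)$. Considering the event that there is exactly one such unit gives
\[
 \E|w_j|\geq2\pi_m2^{-m}(1-\pi_m2^{-m})^{n-1}\geq\pi_m2^{-m}.
\]
Average over the signs of all other units by Jensen's inequality, and then apply \eqref{eq:separation}:
\[
 \E\sup_\nu|\widehat\theta(\nu)|
 \geq\frac{\gamma_m}{2}\E\|w\|_1
 \geq\frac{\gamma_m\pi_m}{2}
 \geq n^{-\alpha/d-o(1)}.
\]
The upper bound for \eqref{eq:ipw} has the same exponent. Changing one unit changes the supremum by at most $C/n$, so its variance is at most $C/n$ by the Efron--Stein inequality. Since $\alpha/d<1/2$, the statement in probability follows.

If the bounded class $\{h_\nu\}$ were $P$-Donsker, the multiplier central limit theorem would give $\sup_\nu|\widehat\theta(\nu)|=O_p(n^{-1/2})$ \citep[Theorem 2.9.2]{vdvw1996}. This is a contradiction. $\square$

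\paragraph{Proof of Corollary 5.}
The rounded histogram in the proof of Proposition B.1 uses $C\varepsilon^{-d}\log(2/\varepsilon)$ bits and determines the distribution within $\varepsilon$ in $W_p$.

For the lower bound, use Theorem 3(a) with the largest $N$ such that $cN^{-1/d-\eta}>2\varepsilon$. Given the summary of $\nu_S$ and the second distribution $\mu_i$, comparing the decoder's answer with $b_i+\varepsilon$ decides whether $i\in S$ with probability at least $2/3$. This is the index problem \citep{kremer1999}. For uniformly random $S$, Fano's inequality shows that the summary, given the shared randomness, carries at least $1-H_2(1/3)>0$ bits of information about each of the $N$ independent membership bits, where $H_2$ is binary entropy. Its length is therefore at least
\[
 \{1-H_2(1/3)\}N\geq c\,\varepsilon^{-d/(1+d\eta)}.
\]
Since $\eta>0$ was arbitrary, the result follows. $\square$

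\end{document}
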